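# Generative versus Discriminative Learning of a Correct Belief Net from Incomplete Data: Tight Asymptotic Gaps in Both Directions

Claude

*Autonomous unpublished manuscript*

## Overview

Greiner, Su, Shen and Zhou (GSSZ05b, Appendix G) found that generative parameter learners typically beat their discriminative ELR learner (GSSZ05a) when the belief net structure is more complex than the truth ("$G>T$"), on both complete and incomplete data. This report determines how far that finding extends. Throughout, the variables are binary, the structure can represent the strictly positive truth, and attribute values are missing completely at random. Each learner maximizes its objective globally and is scored by excess conditional log-loss. After $m$ instances this loss is of order $1/m$, and we compare the leading coefficients $\kappa_{\rm gen}$ and $\kappa_{\rm dis}$.

Section A defines these coefficients. Section B confirms the finding whenever every node is sometimes observed together with its parents. Section C shows that it can otherwise fail, even on a tree, by a factor proportional to the number of parameters, and that the factor persists however large the sample grows. Sections D–F then determine the worst-case gap in each direction up to constant factors (Table I). Finally, Section G compares these results with earlier analyses.

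*Table I. Results for $N$ nodes and $K$ CPtable rows. The last two lines assume $N$ is large and $N\le K\le 2^{N/2}$.*

| Task | $\kappa_{\rm gen}$ | $\kappa_{\rm dis}$ | Section |
|---|---|---|---|
| every family sometimes observed | $\le K$ | $\ge\kappa_{\rm gen}$ | B |
| an explicit tree | $\Omega(K)$ | $O(1)$ | C |
| every task | $O(K\ln N)$ | $O(KN)$ | D |
| worst for the generative learner | $\Omega(K\ln N)$ | $\le 6$ | E |
| worst for the discriminative learner | $\le 4$ | $\Omega(KN)$ | F |

## A. Measuring the Two Learners

A *task* has three parts:

- a structure $G$ on $N\ge2$ variables with values $\pm1$, one of which is the class $C$;
- true parameters $\theta^*\in\Theta=(0,1)^K$, one for each CPtable row;
- a distribution $\mu$ over *patterns*, *i.e.*, subsets of the attributes.

To draw an instance $\langle\mathbf e,c\rangle$, draw a full assignment from $P^*=P_{\theta^*}$ and, independently, a pattern from $\mu$. The query $\mathbf e$ records the pattern and the values of its attributes. The label $c$ is always given. For $m$ independent instances, let

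$$\mathrm{LL}(\theta)=\sum_j\ln P_\theta(c_j,\mathbf e_j),\qquad \mathrm{LCL}(\theta)=\sum_j\ln P_\theta(c_j\mid\mathbf e_j).$$

A *generative* learner returns any $\theta\in\Theta$ whose LL is within $1/m$ of the supremum. This is the objective of EM and APN. A *discriminative* learner does the same for LCL, the objective of ELR. Both are scored on a fresh instance by

$$R(\theta)=\mathbb E\,\ln\frac{P^*(c\mid\mathbf e)}{P_\theta(c\mid\mathbf e)}.$$

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, except in local expansions about the truth of a fixed task.

Let $p^*$ be the law of an instance, and let $\mathcal H=L^2(p^*)$, a finite-dimensional space. Let $Q$ be the orthogonal projection $Qf=f-\mathbb E[f\mid\mathbf e]$. Define two mean-zero elements of $\mathcal H$:

$$u(\theta)=\frac{P_\theta(c,\mathbf e)}{P^*(c,\mathbf e)}-1,\qquad w(\theta)=\frac{P_\theta(c\mid\mathbf e)}{P^*(c\mid\mathbf e)}-1 .$$

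Since $1+w=(1+u)/(1+\mathbb E[u\mid\mathbf e])$ and $R=-\mathbb E\ln(1+w)$,

$$w=Qu+O(\|u\|^2),\qquad R=\tfrac12\|w\|^2+O(\|w\|^3).\tag{1}$$

The *tangent cone* $\mathcal T_{\rm gen}$ is the set of limits of $\lambda_ku(\theta_k)$ with $\lambda_k>0$ and $u(\theta_k)\to0$. Define $\mathcal T_{\rm dis}$ in the same way from $w$. Both cones are closed.

Let $g$ be a standard Gaussian vector in $\mathcal H$. A closed cone $\mathcal T$ almost surely has a unique point $\Pi g$ nearest to $g$. Optimizing along each ray gives

$$\|\Pi g\|^2=\langle g,\Pi g\rangle,\qquad \|\Pi g\|=\max\{\langle g,f\rangle: f\in\mathcal T,\ \|f\|\le1\}.\tag{2}$$

**Lemma 1** (from (Che54; Gey94; Drt09)) For a fixed task, as $m\to\infty$, $2mR$ converges in distribution to $\|Q\Pi_{\rm gen}g\|^2$ for every generative learner, and to $\|\Pi_{\rm dis}g\|^2$ for every discriminative learner.

**Proof:** Let $v$ be $u$ or $w$, as appropriate, and let $\hat p$ be the empirical law. The output $\hat\theta$ scores at least as well as $\theta^*$, up to $1/m$. So its empirical joint (resp., conditional) KL divergence is $O_P(1/m)$, and Pinsker's inequality shows that $\sqrt m\,v(\hat\theta)$ is tight.

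Uniformly over bounded $h=\sqrt m\,v(\theta)$, the score relative to $\theta^*$ is

$$m\sum\hat p\,\ln(1+v)=\langle g_m,h\rangle-\tfrac12\|h\|^2+o_P(1).$$

Here $g_m=\sqrt m(\hat p/p^*-1)$ converges in distribution to the mean-zero part of $g$.

The set $v(\Theta)$ is semi-algebraic. By (Drt09, Lemma 3.3), every point of its tangent cone is therefore a limit of points $h_m\in\sqrt m\,v(\Theta)$. Hence every subsequential limit of $\sqrt m\,v(\hat\theta)$ maximizes $\langle g,h\rangle-\frac12\|h\|^2$ over the cone, and so equals $\Pi g$. Now apply Equation 1. ∎

We compare the means of these limit laws:

$$\kappa_{\rm gen}=\mathbb E\|Q\Pi_{\rm gen}g\|^2,\qquad \kappa_{\rm dis}=\mathbb E\|\Pi_{\rm dis}g\|^2 .$$

We will use three standard Gaussian inequalities (BLM13). For a bounded $F\subset\mathcal H$, let $M_F=\sup_{f\in F}\langle g,f\rangle$, and let $J(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $F$.

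- (Sudakov) $\mathbb EM_F=\Omega\big(\epsilon\sqrt{\ln J(\epsilon)}\big)$ for every $\epsilon>0$.
- (Dudley) $\mathbb EM_F=O\big(\int_0^\infty\sqrt{\ln J(\epsilon)}\,d\epsilon\big)$.
- (Poincaré) $\operatorname{Var}M_F\le\sup_{f\in F}\|f\|^2$.

## B. When Every Family is Sometimes Observed

A *family* is a node together with its parents. The hypothesis below covers complete data. It also covers the protocol of (GSSZ05b), which blocks each value independently with probability less than 1.

**Proposition 2** Suppose each family lies in $S\cup\{C\}$ for some pattern $S$ with $\mu(S)>0$. Let $\rho\le K$ be the rank of the derivative of $w$ at $\theta^*$. Then $\kappa_{\rm gen}\le\rho\le\kappa_{\rm dis}$.

**Proof:** Each CPtable entry is a ratio of two observable probabilities, so $\|\theta-\theta^*\|=O(\|u(\theta)\|)$. Hence $\mathcal T_{\rm gen}$ is the range $L$ of the derivative of $u$ at $\theta^*$.

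By Equation 1, the derivative of $w$ has range $QL$. The linear map $Q\Pi_{\rm gen}$ thus has rank $\rho$ and norm at most 1, which gives $\kappa_{\rm gen}\le\rho$. Also $QL\subseteq\mathcal T_{\rm dis}$, so Equation 2 gives $\kappa_{\rm dis}\ge\rho$. ∎

## C. A Tree where the Discriminative Learner Wins

Consider the structure with arcs $C\to Y\to Z$ and $Z\to X_i$ for $i=1,\dots,n$, which has $K=2n+5$. In truth, $C$ is uniform and $\mathbb E[Y\mid C]=C/2$, while $Z,X_1,\dots,X_n$ are fair coins, independent of everything else. The pattern is $\{Z\}$ with probability $1/2$, and each $\{Y,X_i\}$ with probability $1/(2n)$.

The sample will contain chance correlations between $Y$ and the $X_i$. The generative learner can fit them only by making $Z$ depend on $Y$, which spoils its answers to queries about $Z$. The discriminative learner gains nothing by fitting them.

**Theorem 3** There are absolute constants $k_0,\epsilon_0>0$ such that, for all $n\ge k_0$ and $m\ge k_0n$, both of the following hold on this task with probability at least $0.9$:

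- every $\theta$ whose LL is within 1 of the supremum has $R(\theta)\ge\epsilon_0\,n/m$;
- every $\theta$ whose LCL is within 1 of the supremum has $R(\theta)\le k_0/m$.

**Proof:** Let $m_0$ instances have pattern $\{Z\}$, and let $m_i$ have pattern $\{Y,X_i\}$. We write $\sum^{(i)}$ for a sum over the latter. Let $m_{i,x}$ of them have $X_i=x$, and put

$$q_i(x)=\frac{m_{i,x}}{m_i},\qquad \nu_i=\min_xq_i(x),\qquad S_i=\sum\nolimits^{(i)}\frac{xy}{2q_i(x)} .$$

Indices with $m_i=0$ contribute nothing below. Also put

$$\Delta(\theta)=m_0\,\mathrm{KL}\big(\hat p_{CZ}\,\|\,P_\theta(C,Z)\big)+(m-m_0)\,\mathrm{KL}\big(\hat p_{CY}\,\|\,P_\theta(C,Y)\big),$$

where each empirical table uses the instances that show its variables.

*Four likely events.*

(a) Each of the four cells "$Z=\pm1$ is shown" and "$Y=\pm1$ is shown" has probability $1/4$. By Chebyshev's inequality, each contains at least $m/8$ instances, except with probability $O(1/m)$.

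(b) As $\mathrm{KL}\le\chi^2$, we have $\mathbb E\Delta(\theta^*)\le6$. So $\Delta(\theta^*)\le600$, except with probability $0.01$.

(c) Given the patterns and the $x$-values, the $y$-values are independent fair coins. Also $\mathbb E[1/(m_{i,x}+1)\mid m_i]\le2/(m_i+1)$. Therefore

$$\mathbb E[S_i^2\mid m_i]=\frac{m_i^2}4\,\mathbb E\Big[\sum_{x:\,m_{i,x}>0}\frac1{m_{i,x}}\ \Big|\ m_i\Big]\le2m_i .$$

So $\mathbb E\sum_iS_i^2\le m$, and $\sum_i|S_i|\le10\sqrt{nm}$ except with probability $0.01$.

(d) Each $m_{i,x}$ falls below $m/(8n)$ with probability at most $16n/m$. So, except with probability $64n/m$, at least $n/2$ indices have both counts at least $m/(8n)$. Condition on such patterns and $x$-values.

Then $2\nu_iS_i$ is a sum of fair signs with coefficients of size at most 1, and at least $\min_xm_{i,x}$ of the coefficients have size exactly 1. Khintchine's inequality states that $\mathbb E|\sum a_jy_j|\ge(\sum a_j^2/2)^{1/2}$. So $\sum_i2\nu_i|S_i|$ has mean at least $\sqrt{nm}/8$, and its variance is at most $m$. It is therefore at least $\sqrt{nm}/10$, except with probability $1600/n$.

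For large $k_0$, all four events hold with probability at least $0.9$. Assume they do.

*The discriminative learner.* For every $\theta$, the posterior $P_\theta(c\mid\mathbf e)$ depends only on the cell of $\mathbf e$. Consider the sum, weighted by counts, of the KL divergences from the four empirical posteriors to those of $\theta$. At $\theta^*$ it is at most $600$, by (b) and the chain rule. So it is at most $601$ whenever $\mathrm{LCL}(\theta)\ge\mathrm{LCL}(\theta^*)-1$. By (a) and Pinsker's inequality, the learned posteriors are then within $O(m^{-1/2})$ of the true ones, which lie in $[\frac14,\frac34]$. Hence $R(\theta)=O(1/m)$.

*The generative learner.* Up to a term that does not involve $\theta$, the score LL equals

$$\ell(\theta)=\Delta(\theta^*)-\Delta(\theta)+\sum_i\sum\nolimits^{(i)}\ln\frac{P_\theta(X_i=x\mid y)}{q_i(x)} .$$

Write $\mathbb E_\theta[Z\mid Y]=a+bY$. Then $P_\theta(X_i=x\mid y)=q_i'(x)+\beta_ib\,xy/2$ for some distribution $q_i'$ and some $|\beta_i|\le1$. Using $\ln s\le s-1$, the bound $\sum^{(i)}q_i'(x)/q_i(x)\le m_i$, and (b) and (c), we get

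$$\ell(\theta)\le600-\Delta(\theta)+10|b|\sqrt{nm}.\tag{3}$$

We next exhibit a good competitor. Keep the true CPtables of $C$ and $Y$. Set $a=0$ and $b=b_0=\pm\sqrt{n/m}/20$, choosing the sign so that $b_0\sum cz\ge0$ over the $\{Z\}$-instances. Set $P(X_i=x\mid z)=q_i(x)+\sigma_i\nu_ixz$, choosing $\sigma_i=\pm1$ so that $\sigma_ib_0S_i\ge0$.

This point lies in the closure of $\Theta$, and its score is

$$\sum_{\{Z\}\text{-instances}}\ln\Big(1+\frac{b_0cz}2\Big)+\sum_i\sum\nolimits^{(i)}\ln\Big(1+\frac{\sigma_i\nu_ib_0\,xy}{q_i(x)}\Big).$$

As $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, event (d) and continuity give

$$\sup\ell\ \ge\ |b_0|\sqrt{nm}/10-mb_0^2\ =\ n/400 .$$

Now let $\theta$ be within 1 of the supremum. For large $n$, Equation 3 gives $n/800+\Delta(\theta)\le10|b|\sqrt{nm}$. So

$$|b|\ge\sqrt{n/m}/8000,\qquad \Delta(\theta)\le10\sqrt{nm}.$$

By the second bound, (a), (b) and Pinsker's inequality, $P_\theta(C,Y)$ is within $O((n/m)^{1/4})$ of the truth. For large $k_0$ this gives $\operatorname{Cov}_\theta(C,Y)\ge\frac14$, whence

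$$\max_z\big|\mathbb E_\theta[C\mid Z=z]\big|\ \ge\ |\operatorname{Cov}_\theta(C,Z)|\ =\ |b|\operatorname{Cov}_\theta(C,Y)\ \ge\ |b|/4 .$$

The query $Z=z$ has probability $\frac14$ and a uniform true posterior. Hence $R(\theta)\ge b^2/128=\Omega(n/m)$. ∎

Letting $m\to\infty$ in Lemma 1 gives $\kappa_{\rm gen}=\Omega(K)$ for this task. Meanwhile $\kappa_{\rm dis}\le4$, because $w(\Theta)$ lies in a four-dimensional subspace.

## D. Upper Bounds for Every Task

**Theorem 4** Every task has $\kappa_{\rm gen}=O(K\ln N)$ and $\kappa_{\rm dis}=O(KN)$.

**Proof:** Let $v$ be $u$ or $w$, and let $F=\{v(\theta)/\|v(\theta)\|:v(\theta)\ne0\}$. The unit vectors of the corresponding cone lie in the closure of $F$.

For any $z\in\mathcal H$, the sign of $\langle z,v(\theta)\rangle$ is the sign of a polynomial in $\theta$ of degree at most $k$. For $u$ we can take $k=N$. For $w$ we can take $k=N3^N$, after multiplying by the positive quantity $\prod_{\mathbf e}P_\theta(\mathbf e)$.

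Take $J$ points of $F$ that are $\epsilon$-separated, where $\epsilon\le1$, and suppose $\ln J\ge K$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some

$$s=\lceil(2\pi/\epsilon)\ln J\rceil\le(8/\epsilon)\ln J$$

hyperplanes give the $J$ points distinct sign vectors, with no zero entries.

Warren's theorem (War68) says that $s\ge K$ polynomials of degree at most $k$ in $K$ variables have at most $(4eks/K)^K$ such sign vectors. So $x=(\ln J)/K$ satisfies $x\le\ln(32ek/\epsilon)+\ln x$. As $\ln x\le x/2$,

$$\ln J\le2K\ln(32ek/\epsilon).$$

This also holds when $\ln J<K$. Equation 2 and the Dudley and Poincaré inequalities, applied to $F\cup\{0\}$, now give $\mathbb E\|\Pi g\|^2=O(K\ln k)$. Finally, $Q$ does not increase norms. ∎

## E. The Worst Case for the Generative Learner

The generative bound in Theorem 4 counts the overfitting of the entire joint distribution. We now show that a constant fraction of this amount can fall on the classifier, even when the classifier has only six degrees of freedom.

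In this section and the next, $N$ exceeds an absolute constant and $N\le K\le2^{N/2}$. We set $n=\lfloor N/100\rfloor$ and $d=\lfloor\log_2(K/N)\rfloor$, so that $K/400\le2^dn\le K/100$.

**Theorem 5** For such $N$ and $K$, there is a task with at most $N$ nodes, at most $K$ rows and in-degree at most $d+3$, for which $\kappa_{\rm dis}\le6$ and $\kappa_{\rm gen}=\Omega(K\ln N)$.

**Proof:** Let $\delta=n^{-1/4}\le\frac12$ and $\gamma=1/(1+\delta)$. Let $r\in(0,\frac12]$ be small, to be fixed at the end, and put $\tau=r^2\gamma^{-4n}/2$. We require $\tau\le\frac14$.

Table II gives the structure and the truth. There are $5n+d+4\le N$ nodes and $8+d+11n+2^{d+3}n\le K$ rows.

*Table II. Belief net used in the proof of Theorem 5. Here $i=1,\dots,n$ and $\mathbf D=(D_1,\dots,D_d)$.*

| Node | Parents | True conditional mean |
|---|---|---|
| $C$, $W$, $D_1,\dots,D_d$, $U_i$ | none | $0$ |
| $Y$ | $C$ | $rC$ |
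| $Z_0$ | $Y,W$ | $0$ |
| $V_i$ | $U_i$ | $-U_i/2$ |
| $A_i$ | $Z_{i-1},U_i,\mathbf D$ | $\gamma Z_{i-1}$ |
| $Z_i$ | $A_i,V_i,\mathbf D$ | $\gamma A_i$ |
| $B_i$ | $Z_{i-1},U_i,V_i$ | $Z_{i-1}(U_i-V_i)/4$ |

There are three kinds of pattern.

- The *head* pattern $\{W,Z_0\}$ has probability $\frac12$.
- The *long* pattern has probability $\tau$. It shows $Y$, $W$, $\mathbf D$, $Z_n$ and every $U_i$ and $V_i$.
- The $6n+1$ *local* patterns share the remaining probability equally. Each shows $Y$, $\mathbf D$ and one of the sets
$$\{Z_0\},\ \ \{Z_{i-1},U_i,V_i,B_i\},\ \ \{Z_{i-1},A_i\},\ \ \{U_i,A_i\},\ \ \{A_i,Z_i\},\ \ \{V_i,Z_i\},\ \ \{B_i,Z_i\}.$$

Call the head and local patterns *short*. Write $f=f_{\rm short}+f_{\rm long}$ for the resulting orthogonal decomposition of $f\in\mathcal H$.

The Markov blanket of $C$ is $\{Y\}$, and only the head pattern omits $Y$. So $w(\Theta)$ lies in a subspace of dimension $2+4$, which proves $\kappa_{\rm dis}\le6$.

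For the generative learner, we use the following affine coordinates on the CPtables:

$$\begin{aligned}
\mathbb E_\theta[Z_0\mid Y,W]&=a_0+a_1W+a_2Y+b\,YW,\\
\mathbb E_\theta[A_i\mid Z_{i-1},U_i,\mathbf d]&=\alpha_0+\alpha_1U_i+\alpha_2Z_{i-1}+\gamma(1+tU_i)Z_{i-1},\\
\mathbb E_\theta[Z_i\mid A_i,V_i,\mathbf d]&=\beta_0+\beta_1V_i+\beta_2A_i+\gamma\big(1+(t+\zeta)V_i\big)A_i .
\end{aligned}$$

Each pair $(i,\mathbf d)$ has its own $\alpha$'s, $\beta$'s, $\zeta$ and $t$. Let $\mathbf t=(t_{i,\mathbf d})$. Let $\xi$ collect the $a$'s, $\alpha$'s, $\beta$'s and $\zeta$'s, together with the deviations of all other CPtables from the truth. Thus $\theta=(b,\xi,\mathbf t)$ and $\theta^*=(0,0,0)$. The point $(0,0,\mathbf t)$ lies in $\Theta$ exactly when $\|\mathbf t\|_\infty<\delta$.

*Step 1: $u(0,0,\mathbf t)=0$ for all $\mathbf t$.* As $u$ is a polynomial, it suffices to consider $\|\mathbf t\|_\infty<\delta$. Then $(C,Y,W)$ is independent of the other variables. Negating all the $A$'s, $B$'s and $Z$'s together preserves the distribution. So each one of them is uniform and independent of $\mathbf D$ and the $U$'s and $V$'s.

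It remains to check three correlations, given $\mathbf d$. We have $\mathbb E[Z_{i-1}A_i]=\mathbb E[A_iZ_i]=\gamma$. Also

$$\mathbb E[B_iZ_i]=\tfrac{\gamma^2}4\,\mathbb E\big[(U_i-V_i)(1+tU_i)(1+tV_i)\big]=0,$$

since $U_i$ and $V_i$ are exchangeable. So no observable probability depends on $\mathbf t$.

*Step 2: the short patterns determine $b$ and $\xi$.* We write $O_*$ when the constant may depend on $n$ and $d$, but not on $r$. Let $\theta\in\Theta$ and $\epsilon=\|u(\theta)_{\rm short}\|$. We claim

$$\|\xi\|=O_*(\epsilon),\qquad |b|=O_*(\epsilon/r).\tag{4}$$

All coordinates are bounded, so we may assume $\epsilon$ is small. Every probability visible in a short pattern is within $O_*(\epsilon)$ of its true value. This settles the CPtables of $C$, $Y$, $W$, the $D$'s, $U_i$, $V_i$ and $B_i$, whose families are visible.

In particular, $(Y,W)$ is within $O_*(\epsilon)$ of uniform. So the visible means of $Z_0$, $WZ_0$ and $YZ_0$ equal $a_0$, $a_1$ and $a_2$ up to $O_*(\epsilon)$, and these coordinates are $O_*(\epsilon)$. The bound on $b$ follows from the visible moment

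$$\mathbb E_\theta[CWZ_0]=a_0\,\mathbb E_\theta C\;\mathbb E_\theta W+a_1\,\mathbb E_\theta C+a_2\,\mathbb E_\theta[CY]\,\mathbb E_\theta W+b\,\mathbb E_\theta[CY].\tag{5}$$

Now fix $i$ and condition on $\mathbf D=\mathbf d$. Under any $\theta$, the variable $Z_{i-1}$ is independent of $(U_i,V_i)$, and its visible mean is $O_*(\epsilon)$. The visible means of $A_i$, $U_iA_i$ and $Z_{i-1}A_i$ therefore equal $\alpha_0$, $\alpha_1$ and $\gamma+\alpha_2$ up to $O_*(\epsilon)$. So the $\alpha$'s are $O_*(\epsilon)$.

It follows that $\mathbb E_\theta[A_i\mid U_i,V_i]=O_*(\epsilon)$, so $(A_i,V_i)$ is within $O_*(\epsilon)$ of uniform. The same argument then bounds the $\beta$'s. Finally,

$$\mathbb E_\theta[B_iZ_i]=\tfrac{\gamma^2}4\,\mathbb E\big[(U_i-V_i)(1+tU_i)(1+(t+\zeta)V_i)\big]+O_*(\epsilon)=-\tfrac38\gamma^2\zeta+O_*(\epsilon).$$

This visible moment bounds $\zeta$, which proves Equation 4.

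*Step 3: the tangent cone.* Define

$$\psi=\sqrt2\;CWZ_0\;\mathbf 1_{\rm head},\qquad \phi_{\mathbf t}=\tau^{-1/2}\;YWZ_n\prod_{i=1}^n(1+t_{i,\mathbf D}U_i)(1+t_{i,\mathbf D}V_i)\;\mathbf 1_{\rm long}.$$

Note that $\|\psi\|=1$ and $Q\psi=\psi$.

By Step 1, $\partial_bu(0,0,\mathbf t)$ is the conditional mean of $YWZ_0$ given the instance, under the parameters $(0,0,\mathbf t)$. On the head pattern this is $rCWZ_0$. On a local pattern it is 0, since $W$ is an unseen independent coin. On the long pattern it is $\gamma^{2n}\sqrt\tau\,\phi_{\mathbf t}$, since correlations multiply along the chain from $Z_0$ to $Z_n$. Our choice of $\tau$ thus gives

$$\partial_bu(0,0,\mathbf t)=\tfrac r{\sqrt2}\,(\psi+\phi_{\mathbf t}).$$

As the cone is closed, $\pm(\psi+\phi_{\mathbf t})\in\mathcal T_{\rm gen}$ whenever $\|\mathbf t\|_\infty\le\delta$.

Conversely, let $v=\lim\lambda_ku(b_k,\xi_k,\mathbf t_k)$ lie in $\mathcal T_{\rm gen}$. By Equation 4, $(b_k,\xi_k)\to0$ and $\lambda_k(b_k,\xi_k)$ is bounded. Pass to a subsequence along which $\lambda_k(b_k,\xi_k)$ and $\mathbf t_k$ converge. Step 1 and Taylor's theorem then give

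$$v=s(\psi+\phi_{\mathbf t})+v',\qquad v'=\partial_\xi u(0,0,\mathbf t)\,\dot\xi,$$

for some scalar $s$, some vector $\dot\xi$ and some $\mathbf t$ with $\|\mathbf t\|_\infty\le\delta$.

The quantity $\langle\psi,u(\theta)\rangle$ is a constant multiple of Equation 5, whose $\xi$-derivative vanishes at $(0,0,\mathbf t)$. So $v'\perp\psi$. Hence $\|v'_{\rm short}\|\le\|v\|$ and $\langle v,\psi\rangle=s$.

Applying Equation 4 at $(0,h\dot\xi,\mathbf t)$ and letting $h\to0$ gives $\|\dot\xi\|=O_*(\|v'_{\rm short}\|)$. This holds for $\|\mathbf t\|_\infty<\delta$, and extends to the boundary by continuity. Also $\|v'_{\rm long}\|=O_*(\sqrt\tau\,\|\dot\xi\|)$, because the long pattern has weight $\tau$, the derivatives of $P_\theta$ are bounded, and $1/P^*=O_*(1)$. Altogether, for some $\eta=O_*(\sqrt\tau)$, every $v\in\mathcal T_{\rm gen}$ satisfies

$$v=v_{\rm short}+s\phi_{\mathbf t}+v'_{\rm long},\qquad\|v'_{\rm long}\|\le\eta\|v\|,\qquad\|Qv\|\ge|s|.\tag{6}$$

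*Step 4: the $\phi_{\mathbf t}$ have comparable lengths but many directions.* Since $\mathbb E[U_iV_i]=-\frac12$,

$$\mathbb E\big[(1+tU_i)(1+tV_i)(1+t'U_i)(1+t'V_i)\big]=1-\tfrac12(t-t')^2+t^2t'^2.\tag{7}$$

Split $\phi_{\mathbf t}$ according to the value of $\mathbf D$, as $\phi_{\mathbf t}=2^{-d/2}\sum_{\mathbf d}\phi^{\mathbf d}_{x(\mathbf d)}$. Here $x(\mathbf d)=(t_{i,\mathbf d})_i\in[-\delta,\delta]^n$, and the summands have disjoint supports. As $n\delta^4=1$, Equation 7 gives

$$1\le\|\phi^{\mathbf d}_x\|^2\le e,\qquad\langle\phi^{\mathbf d}_x,\phi^{\mathbf d}_{x'}\rangle\le\exp\big(1-\tfrac12\|x-x'\|_2^2\big).$$

So $\|\phi_{\mathbf t}\|^2\le e$, and $\|x-x'\|_2\ge2$ implies $\|\phi^{\mathbf d}_x-\phi^{\mathbf d}_{x'}\|\ge1$.

The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So a maximal 2-separated subset of $[-\delta,\delta]^n$ has at least $(n^{1/4}/\sqrt{2\pi e})^n$ points. We can choose each $x(\mathbf d)$ separately, so Sudakov's inequality shows that $M=\max_{\|\mathbf t\|_\infty\le\delta}|\langle g,\phi_{\mathbf t}\rangle|$ satisfies

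$$\mathbb EM=2^d\cdot2^{-d/2}\cdot\Omega\big(\sqrt{n\ln n}\big)=\Omega\big(\sqrt{2^dn\ln n}\big).$$

Poincaré's inequality gives $\operatorname{Var}M\le e$.

*Step 5: conclusion.* The dimension of $\mathcal H$ does not depend on $r$, so we can fix $r$ small enough that $\eta^2\dim\mathcal H\le1$. Let $X=\|g_{\rm short}\|+\eta\|g_{\rm long}\|$. There are at most $(6n+2)2^{d+6}$ short instances, so $\mathbb EX=O(\sqrt{2^dn})$. For large $n$, the Markov and Chebyshev inequalities give

$$M\ge\tfrac12\mathbb EM\ge8X$$

with probability at least $\frac12$.

On this event, let $v=\Pi_{\rm gen}g$. The cone contains $\pm(\psi+\phi_{\mathbf t})$, of norm at most 2. So Equation 2 gives $\|v\|\ge(M-X)/2\ge7M/16$. Equations 2 and 6 give

$$\|v\|^2=\langle g,v\rangle\le X\|v\|+|s|M .$$

Hence

$$\|Qv\|\ \ge\ |s|\ \ge\ \frac{\|v\|(\|v\|-X)}M\ \ge\ \frac7{16}\cdot\frac5{16}\,M\ \ge\ \frac M8 .$$

Therefore $\kappa_{\rm gen}=\Omega(2^dn\ln n)=\Omega(K\ln N)$. ∎

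## F. The Worst Case for the Discriminative Learner

**Theorem 6** For $N$, $K$ and $d$ as in Section E, there is a task with at most $N$ nodes, at most $K$ rows and in-degree at most $d+2$, for which $\kappa_{\rm gen}\le4$ and $\kappa_{\rm dis}=\Omega(KN)$.

**Proof:** The roots are $\mathbf D=(D_1,\dots,D_d)$. The node $H_1$ has parents $\mathbf D$, and $H_2$ has parents $H_1,\mathbf D$. The class $C$ has parents $\mathbf H=(H_1,H_2)$. Each of $U_1,\dots,U_n,V_1,\dots,V_n$ has parents $\mathbf H,\mathbf D$. This uses $2n+d+3\le N$ nodes and $d+4+2^d(8n+3)\le K$ rows.

In truth, all the variables are independent fair coins. With probability $\tau=2^{-d-2n}$ the instance is complete. Otherwise exactly $H_1$ and $H_2$ are missing.

Complete instances occur, so Proposition 2 applies. We have $w(\theta)=0$ whenever the four rows of $C$'s CPtable take their true values. Hence $\rho\le4$, and so $\kappa_{\rm gen}\le4$.

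For the discriminative learner, fix a value $\mathbf h^\circ$ of $\mathbf H$ and set $\mathbb E_\theta[C\mid\mathbf H]=s\,\mathbf 1[\mathbf H=\mathbf h^\circ]$. Whatever the other CPtables are, $w(\theta)=s\,c\,P_\theta(\mathbf h^\circ\mid\mathbf e)$. Letting $s\to0$ shows that

$$c\,P_\theta(\mathbf h^\circ\mid\mathbf e)\in\mathcal T_{\rm dis}.$$

The other CPtables can realize $P_\theta(\mathbf h\mid\mathbf d,\mathbf u,\mathbf v)\propto\exp\ell_{\mathbf h,\mathbf d}(\mathbf u,\mathbf v)$ for any affine functions $\ell_{\mathbf h,\mathbf d}$. To do so, take $P_\theta(\mathbf u,\mathbf v\mid\mathbf h,\mathbf d)$ proportional to $\exp\ell_{\mathbf h,\mathbf d}$, which is a product distribution. Then take $P_\theta(\mathbf h\mid\mathbf d)$ proportional to its normalizing sum.

Recode the $u_i$ and $v_j$ as bits in $\{0,1\}$, and let $[\mathbf u]=\sum_i2^{i-1}u_i$. Given any table $\mathbf t$ of integers $t_{j,\mathbf d}\in\{0,\dots,2^n-1\}$, put

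$$\Lambda=[\mathbf u]+2^n-\sum_{j=1}^n(2^n+t_{j,\mathbf d})\,v_j .$$

This integer is positive if no $v_j$ is 1, and negative if two or more are. So it vanishes exactly when a single $v_j$ is 1 and $[\mathbf u]=t_{j,\mathbf d}$.

Give $\mathbf h^\circ$ the affine function $\lambda/2$, and give the other three values of $\mathbf H$ the functions $\lambda\Lambda$, $-\lambda\Lambda$ and $0$. Let $\lambda\to\infty$. As the cone is closed, it contains

$$f_{\mathbf t}=c\,\mathbf 1[\mathbf e\text{ is incomplete},\ \Lambda=0]+c\,\mathbf 1[\mathbf e\text{ is complete},\ \mathbf H=\mathbf h^\circ].$$

Each incomplete query has probability $q=(1-\tau)\tau$, and $2^dn$ of them have $\Lambda=0$. So $\|f_{\mathbf t}\|^2=2^dnq+\tau/4\le2^{d+1}nq$.

The functions $c\,\mathbf 1_{\mathbf e}/\sqrt q$, for incomplete $\mathbf e$, are orthonormal. Their inner products with $g$ are therefore independent standard Gaussians. Each entry $t_{j,\mathbf d}$ selects one of its own $2^n$ Gaussians, and the largest of these has mean $\Omega(\sqrt n)$. The second term of $f_{\mathbf t}$ does not involve $\mathbf t$, and its inner product with $g$ has mean 0. Equation 2 now gives

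$$\mathbb E\|\Pi_{\rm dis}g\|\ \ge\ \frac{\mathbb E\max_{\mathbf t}\langle g,f_{\mathbf t}\rangle}{\sqrt{2^{d+1}nq}}\ =\ \frac{2^dn\sqrt q\cdot\Omega(\sqrt n)}{\sqrt{2^{d+1}nq}}\ =\ \Omega\big(\sqrt{2^dn^2}\big).$$

Hence $\kappa_{\rm dis}=\Omega(2^dn^2)=\Omega(KN)$. ∎

Theorems 4, 5 and 6 together give the following.

**Corollary 7** Let $N$ be large and $N\le K\le2^{N/2}$. Over all tasks with at most $N$ nodes and at most $K$ rows,

$$\sup\,(\kappa_{\rm gen}-\kappa_{\rm dis})=\Theta(K\ln N),\qquad\sup\,(\kappa_{\rm dis}-\kappa_{\rm gen})=\Theta(KN).$$

Taking $K=N$ shows that, already at in-degree 2, the discriminative coefficient can be quadratic in the number of parameters.

## G. These Bounds vs Other Analyses

The closest earlier work is (LJ08). Extending the comparison in (Efr75), it shows for regular models that a well-specified generative estimator has asymptotic risk no larger than the discriminative one. Proposition 2 is that comparison, with the regularity requirement on the conditional model removed. Theorems 3 and 5 show that regularity of the *joint* model cannot be dropped, and Corollary 7 measures the cost of dropping it. In (NJ01) the generative learner converges faster and loses only through misspecification, which is absent here.

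Conditional likelihood can beat full likelihood when the number of nuisance parameters grows with the sample (NS48; And70). In Theorem 3, by contrast, the gap persists for a fixed model as $m\to\infty$.

It is also known that maximum likelihood can overfit more than its parameter count suggests at a non-identifiable truth (Har85; Fuk03; APO06; Wat09). Those analyses concern the fitted likelihood itself. The extra step in Theorems 3 and 5 is to force the overfitting into a few class posteriors that the discriminative learner estimates well. We know of no earlier worst-case bounds on either gap in Corollary 7.

Several tools are borrowed. Theorem 4 follows the sampling argument of (Dud78), with random hyperplanes as the sample. The covering bound for polynomial images in (ZK23) includes the logarithm of the ambient dimension, and so would give only $O(KN)$ for the generative learner. The logarithm in Step 4 of Theorem 5 is the one that appears in spectral norm bounds for high-order random tensors (TS14). Storing many bits in one real weight, as in Theorem 6, is a familiar device in VC-dimension lower bounds (KS97).

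Our results concern log-loss and global maximizers, whereas the experiments of (GSSZ05b) measure classification error after local search, with early stopping for ELR. The tasks of Theorems 5 and 6 contain very rare patterns, and we give no bound on how quickly their limits are approached. Theorem 3 applies as soon as $m$ is a constant multiple of $K$.

## References

(And70) E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *J. Royal Statistical Society B*, 32, 1970.

(APO06) S. Amari, H. Park, and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Computation*, 18, 2006.

(BLM13) S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

(Che54) H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25, 1954.

(Drt09) M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37(2):979–1012, 2009.

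(Dud78) R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

(Efr75) B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *J. American Statistical Association*, 70, 1975.

(Fuk03) K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics*, 31, 2003.

(Gey94) C. J. Geyer. On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22, 1994.

(GSSZ05a) R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

(GSSZ05b) R. Greiner, X. Su, B. Shen, and W. Zhou. Appendix to "Structural Extension to Logistic Regression". Report accompanying (GSSZ05a).

(Har85) J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, 1985.

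(KS97) P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *J. Computer and System Sciences*, 54, 1997.

(LJ08) P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

(NJ01) A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *NIPS*, 2001.

(NS48) J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

(TS14) R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

(War68) H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. American Mathematical Society*, 133, 1968.

(Wat09) S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

(ZK23) Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.
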